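# Asymptotic Optimality for Decentralised Bandits with Private Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ agents who play the same Bernoulli bandit for $T$ rounds. They may exchange messages, but everything an agent sends must be $\varepsilon$-differentially private with respect to each of its clients. Existing regret bounds for private collaboration grow polynomially in $1/\varepsilon$. We show that the true dependence is logarithmic, and we determine the constant. For $1/T\le\varepsilon\le1$, the optimal total regret is
$$C(\mu)\,\{\log T+(N-1)\log(1/\varepsilon)\}+o(\log T),$$
where $C(\mu)$ is the Lai–Robbins constant. In particular, for every fixed $\varepsilon$ the agents can match a centralised learner with no privacy constraint. Our algorithm gossips only arm indices, and it collects the observations behind them at secret random times. We also prove that secret randomisation of the arms is necessary.

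## 1 Introduction

A Bernoulli bandit consists of $K$ arms with unknown means $\mu_1,\dots,\mu_K$. In each of $T$ rounds a learner selects an arm and observes its reward. The regret is the expected shortfall relative to always selecting the best arm $\star$. We write $\Delta_k=\mu_\star-\mu_k$.

Suppose that $N$ agents, such as hospitals, face the same bandit and each serves one client per round. An agent may use its own clients' outcomes freely. What it tells other agents must be differentially private [7]. This requirement is known as silo-level local privacy [19], or inter-silo record-level privacy [13]. We ask how much of the benefit of collaboration survives it.

Private collaboration in bandits has been studied by Li, Song and Fragouli [12] and by Zhu, Zhu, Liu and Liu [20]. The latter allow the means to vary between agents, and their bound contains a term of order $\varepsilon^{-1}\log^{2.5}T$. Linear contextual versions are treated in [6, 19]. In every published bound we know that retains the benefit of collaboration, a power of $1/\varepsilon$ multiplies a growing function of $T$. Such a term is unavoidable for a single learner whose *sequence of arms* must be private. There the cost has order $K\varepsilon^{-1}\log T$ [16, 17], and Azize *et al.* [1] identified the sharp constant. To our knowledge, it has remained open whether this cost is necessary when the protected output is the *sequence of messages*.

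The natural benchmark is the lower bound of Lai and Robbins [10]. A learner with sub-polynomial regret on all instances has regret at least $(C(\mu)-o(1))\log T$, where
$$C(\mu)=\sum_{k\ne\star}c_k,\qquad c_k=\frac{\Delta_k}{\mathrm{KL}(\mu_k,\mu_\star)},$$
and $\mathrm{KL}$ is the Bernoulli relative entropy. KL-UCB attains this bound [8]. So $N$ isolated agents pay $NC(\mu)\log T$ in total, whereas agents who pool their data pay $C(\mu)\log T$.

Newton, Ganesh and Reeve [14], refining Chawla *et al.* [5], attained the pooled rate by gossiping arm indices alone. Each of their agents runs KL-UCB on a fixed share of the arms, its own most played arm and one recommended arm. These small sets freeze at a time of finite mean, so unreliable recommendations cost only a constant. They do not consider privacy, but their idea is the basis of our solution.

Our contributions are the following.

- We give an $\varepsilon$-private gossip algorithm with total regret at most $C(\mu)\{\log T+(N-1)\log(1/\varepsilon)\}+O((\log T)^{2/3})$, uniformly in $\varepsilon\le1$ (Theorem 3.1). Its finite-time bound contains no power of $1/\varepsilon$, even as an additive constant.
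- We prove a matching lower bound that allows unlimited communication (Theorem 3.2). This also determines the exact price of protecting groups of clients (Corollary 3.3).
- We show that randomising only the messages cannot achieve this rate. Every policy of that kind pays order $\min\{Nc_k,1/\varepsilon\}\log T$ for arm $k$ (Theorem 3.4).

## 2 Setting and algorithm

Let $N,K,T\ge2$, with $T$ known to the agents. We assume that $\mu\in(0,1)^K$ has a unique best arm, and put $\Delta=\min_{k\ne\star}\Delta_k$. Agent $n\in[N]$ has a table $X^n=(X^n_{t,k})_{t\in[T],k\in[K]}$. All entries are independent, with $X^n_{t,k}\sim\mathrm{Bernoulli}(\mu_k)$. Row $t$ is the record of the agent's $t$-th client.

In round $t$, agent $n$ selects an arm $I^n_t$, observes $X^n_{t,I^n_t}$ and emits a message $Y^n_t$ from a countable alphabet. The message may be empty. The agent's decisions may depend on its observations so far, on all messages from earlier rounds, on a public random seed and on a private seed. The seeds and tables are mutually independent. Other agents see neither its arms nor its rewards.

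Let $V^n_k(t)$ be the number of times agent $n$ selects arm $k$ in the first $t$ rounds. Its expected regret is
$$\mathbb E[\mathcal R^n_T]=\sum_{k\ne\star}\Delta_k\,\mathbb E[V^n_k(T)].$$

To define privacy, fix the public seed and a transcript $y=(y^1,\dots,y^N)$. Run agent $n$ on a deterministic table $x$, feeding it the other agents' messages from $y$. Let $w_n(y\mid x)$ be the probability, over its private seed, that it emits $y^n$. A policy is **$\varepsilon$-private** if
$$w_n(y\mid x)\le e^{\varepsilon}\,w_n(y\mid x')\tag{1}$$
for every agent, public seed and transcript, and all tables $x,x'$ that differ in one row.

By induction on $t$, the joint run produces $y$ exactly when each agent, run against $y$, emits its own part of $y$. Hence
$$\mathbb P(Y=y\mid\text{tables, public seed})=\prod_{n}w_n(y\mid X^n).\tag{2}$$
Thus (1) makes the entire transcript $\varepsilon$-differentially private for each client of agent $n$, whatever strategies the other agents follow.

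Our algorithm uses the gossip model of [5, 14]. Fix a stochastic $N\times N$ matrix $P$ whose directed graph is strongly connected, and let $p$ be its smallest positive entry. At the $j$-th exchange, agent $n$ reads one arm index from an agent $Q^n_j\sim P(n,\cdot)$. These draws are independent and form part of the public seed. The arms are partitioned in advance into *sticky sets* $S^1_\circ,\dots,S^N_\circ$, some of which may be empty.

The building block is a *KL-UCB learner*, which has its own step counter and its own observations. Put
$$g(s)=\log s+2\log(1+\log s),\qquad s\ge1.$$
This function is increasing and satisfies $g(s)\le3\log s$ and $g(ss')\le g(s)+g(s')$. At step $s$, an arm $k$ with $v$ previous observations of average $\hat\mu_{k,v}$ has index
$$U_k(s)=\max\{z\in[0,1]:v\,\mathrm{KL}(\hat\mu_{k,v},z)\le g(s)\},$$
with $U_k(s)=\infty$ if $v=0$. The learner plays an arm of largest index within its current *active set*. All ties are broken in favour of the smallest label.

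Each agent runs two such learners.

The **scout** takes one step in each block of $B$ rounds, at a secret random time, and sees a slightly noisy reward. The scouts run the protocol of [14] among themselves. Phase $j$ of a scout consists of its steps $(j-1)^2+1,\dots,j^2$. We write $M^n_j$ for the arm that scout $n$ plays most often in phase $j$.

The **worker** handles all other rounds, and nothing it observes affects any message. It starts by learning alone. It then keeps only its own most played arm and the scout's current recommendation.

> **Algorithm 1: Private gossip, for agent $n$**
>
> Set $\lambda=\lceil4+\log T\rceil$, $B=\lceil\lambda/\varepsilon\rceil$ and $W=\lambda B$. Initialise $S\leftarrow S^n_\circ\cup\{1\}$ and $O\leftarrow1$.
>
> For $s=1,\dots,\lfloor T/B\rfloor$, play the $s$-th block of $B$ rounds as follows.
>
> 1. Privately draw one round of the block uniformly at random.
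> 2. In that round, play the scout's choice from $S$. Privately flip the reward with probability $1/\lambda$, and give the resulting bit $Z_s$ to the scout.
> 3. In every other round, play the worker's choice and give it the reward. Its active set is $[K]$ for its first $W$ steps. Afterwards it is $\{F,O\}$, where $F$ is the arm it played most often in those $W$ steps.
> 4. If $s=j^2$, announce $M^n_j$ at the end of the block and read $M^Q_j$, where $Q=Q^n_j$. Set $S\leftarrow S^n_\circ\cup\{M^n_j,M^Q_j\}$ and $O\leftarrow M^n_j$.
>
> Any rounds after the last full block go to the worker, as in step 3.

Steps 1 and 2 combine randomised response [18] with privacy amplification by sampling [9]. Producing one private sample from about $1/\varepsilon$ records is studied in [15], and amplification through secret participation times is studied in [2].

## 3 Theoretical analysis and regret bounds

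Throughout this section $\varepsilon\in(0,1]$ and
$$u=\min\{1/\varepsilon,\,T\}.$$

**Theorem 3.1.** *Algorithm 1 is $\varepsilon$-private, and every agent $n$ satisfies*
$$\mathbb E[\mathcal R^n_T]\le C(\mu)\log u+\sum_{k\in S^n_\circ\setminus\{\star\}}c_k\log(T/u)+O\big((\log T)^{2/3}\big).$$
*The implied constant depends on $\mu$, $N$ and $P$, but not on $\varepsilon$.*

Summing over the agents gives the leading term $C(\mu)\{\log T+(N-1)\log u\}$. This cannot be improved. Call a sequence of policies, one for each horizon, *consistent* if its total regret is $o(T^a)$ for every $a>0$ and every instance $\mu$.

**Theorem 3.2.** *Let $\varepsilon=\varepsilon_T\in(0,1]$ be any sequence. Every consistent sequence of $\varepsilon_T$-private policies satisfies $\mathbb E[\mathcal R^n_T]\ge C(\mu)\log u-o(\log T)$ for each agent, and*
$$\sum_n\mathbb E[\mathcal R^n_T]\ge C(\mu)\{\log T+(N-1)\log u\}-o(\log T).$$

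Small values of $\varepsilon$ arise naturally when many records must be protected together.

**Corollary 3.3.** *Fix $\varepsilon\in(0,1]$ and integers $1\le m_T\le T$. Suppose that (1) is required for all tables differing in at most $m_T$ rows. Then the optimal total regret of consistent policies is*
$$C(\mu)\{\log T+(N-1)\log m_T\}+o(\log T).$$

So protecting single clients is free to first order, whereas protecting an agent's whole history removes the first-order benefit of collaboration.

Our last result explains why the secret timing is needed. Say that a policy *randomises only its messages* if $I^n_t$ is determined by the public seed, the agent's past rewards and all earlier messages, including its own. This covers index policies computed from local data and published noisy statistics. Following [1], define
$$d_\varepsilon(a,b)=\min_{a\le v\le b}\{\varepsilon(v-a)+\mathrm{KL}(v,b)\}.$$

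**Theorem 3.4.** *Fix $\varepsilon$. Every consistent sequence of $\varepsilon$-private policies that randomise only their messages satisfies*
$$\liminf_{T\to\infty}\frac{\sum_n\mathbb E[\mathcal R^n_T]}{\log T}\ge\sum_{k\ne\star}\frac{N\Delta_k}{\mathrm{KL}(\mu_k,\mu_\star)+(N-1)\,d_\varepsilon(\mu_k,\mu_\star)}\ge\frac12\sum_{k\ne\star}\min\Big\{Nc_k,\frac1\varepsilon\Big\}.$$

We first outline the arguments. The scouts take at most $\varepsilon T$ steps, so together they pay about $C(\mu)\log(T/u)$. Their recommendations freeze on $\star$ after $O(1)$ blocks in expectation. That is $O(B)$ rounds, and following the recommendations blindly would cost order $1/\varepsilon$.

The worker insures against this delay. It pays about $C(\mu)\log u$ for an arm $F$ that is wrong with probability $O(1/B)$. The best arm is missing from $\{F,O\}$ only when both arms are wrong. These two errors are independent, so their expected cost is $O(B)\cdot O(1/B)$.

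For the lower bound, privacy prevents the first $u$ clients of an agent from influencing its messages appreciably. Each agent must therefore explore alone for $u$ rounds, and this exploration is of no later use to the others.

We now give the details. The notation $\lesssim$ hides absolute constants only.

**Lemma 3.5.** *Algorithm 1 is $\varepsilon$-private.*

*Proof.* Fix the public seed, the incoming messages and a table $x$. The scout's $s$-th arm $k_s$ is then a function of $Z_1,\dots,Z_{s-1}$. The secret round and the flip are drawn afresh in each block, so
$$\mathbb P(Z_s=1\mid Z_1,\dots,Z_{s-1})=\frac1\lambda+\Big(1-\frac2\lambda\Big)\frac1B\sum_{t\in\text{block }s}x_{t,k_s}.$$
The probability of any given bit sequence is thus a product with one factor per block, and each factor is at least $1/\lambda$. Changing one row alters at most one factor, by at most $1/B$. The product therefore changes by a ratio of at most $1+\lambda/B\le e^\varepsilon$. The messages are sent at fixed times and are functions of the bits, which gives (1). ∎

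Each round uses a fresh row of the table. For the regret analysis we may therefore assume that every learner reads its observations of each arm, in order, from its own infinite i.i.d. sequence. These sequences are independent of one another and of the gossip draws. A worker's sequences have means $\mu_k$. A scout's sequences have means
$$\tilde\mu_k=\lambda^{-1}+(1-2\lambda^{-1})\mu_k,$$
and $\tilde\mu_\star-\tilde\mu_k\ge\Delta_k/2$. We also let the scouts run forever in the analysis.

The next lemma is a pathwise form of the standard KL-UCB analysis [11, Chapter 10].

**Lemma 3.6.** *Consider a learner whose sequences have means $\nu_k$, where $\nu_\star-\nu_k\ge4\delta>0$ for all $k\ne\star$. Put $D_k=\mathrm{KL}(\nu_k+\delta,\nu_\star-\delta)$. Then $D_k\ge(\nu_\star-\nu_k)^2/2$. Moreover, there are random variables $\kappa$ and $G_k$, determined by the learner's sequences, with*
$$\mathbb E[\kappa]\lesssim\delta^{-2},\qquad\mathbb E[G_k]\lesssim\delta^{-2},\qquad\mathbb E[G_k^2]\lesssim\delta^{-4},$$
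*such that, for every choice of active sets, every $k\ne\star$ and every $\sigma\ge1$,*
$$\#\{s\in[\kappa,\sigma]:\star\text{ is active and }k\text{ is played at step }s\}\le G_k+\frac{g(\sigma)}{D_k}.\tag{3}$$

*Proof.* The bound on $D_k$ is Pinsker's inequality.

Let $\kappa$ be the least integer $s\ge1$ such that $v\,\mathrm{KL}(\hat\mu_{\star,v},\nu_\star-\delta)\le g(s)$ for every $v\ge1$ with $\hat\mu_{\star,v}\le\nu_\star-\delta$. Then $U_\star(s)\ge\nu_\star-\delta$ for all $s\ge\kappa$. For $a\le\nu_\star-\delta$ we have
$$\mathrm{KL}(a,\nu_\star)-\mathrm{KL}(a,\nu_\star-\delta)=\int_{\nu_\star-\delta}^{\nu_\star}\frac{z-a}{z(1-z)}\,dz\ge2\delta^2.$$
Chernoff's bound and a union bound over $v$ now give
$$\mathbb P(\kappa>s)\le\sum_{v\ge1}e^{-g(s)-2v\delta^2}\le\frac1{2\delta^2\,s(1+\log s)^2}.$$
Summing over $s$ yields $\mathbb E[\kappa]\le1+\delta^{-2}$.

Let $G_k=1+\#\{v\ge1:\hat\mu_{k,v}>\nu_k+\delta\}$. By Hoeffding's inequality,
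$$\mathbb E[G_k-1]\le\sum_ve^{-2v\delta^2}\le\frac1{2\delta^2},\qquad\mathbb E[(G_k-1)^2]\le\sum_v2ve^{-2v\delta^2}\le\frac1{2\delta^4}.$$

The steps counted in (3) have distinct numbers $v$ of previous observations of $k$. At most $G_k$ of them have $v=0$ or $\hat\mu_{k,v}>\nu_k+\delta$. At each remaining step, $U_k(s)\ge U_\star(s)\ge\nu_\star-\delta$. Hence $vD_k\le v\,\mathrm{KL}(\hat\mu_{k,v},\nu_\star-\delta)\le g(\sigma)$, which leaves at most $g(\sigma)/D_k$ values of $v$. ∎

Next comes the freezing property discovered in [5, 14]. We give a direct proof, since we need a bound that is uniform in the noise level. Put
$$\Phi=\frac{NK^2}{\Delta^4}\log^2\frac K\Delta+\frac{N^2}{p^2}.$$

**Lemma 3.7.** *There is a random integer $\Theta$, determined by the scouts' sequences and the gossip draws, such that $\mathbb E[\Theta]\lesssim\Phi$ and, after block $\Theta$, every agent $n$ has $S=S^n_\circ\cup\{\star\}$ and $O=\star$.*

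*Proof.* Apply Lemma 3.6 to scout $n$ with $\delta=\Delta/8$, so that $D_k\ge\Delta^2/8$. Denote the resulting variables by $\kappa^n$ and $G^n_k$. Put $H^n=\sum_{k\ne\star}G^n_k$ and $b=96K/\Delta^2$. Let $j_0$ be the least integer strictly greater than
$$\max\Big\{2b\log b,\ \max_n2H^n,\ 1+\max_n\sqrt{\kappa^n}\Big\}.$$
The moment bounds of Lemma 3.6 give $\mathbb E[j_0^2]\lesssim NK^2\Delta^{-4}\log^2(K/\Delta)$.

Suppose that $j\ge j_0$ and that $\star$ is active for scout $n$ in phase $j$. Every step of this phase is at least $\kappa^n$. Also $b\log j\le j$, because $j\ge2b\log b$. By (3), the number of suboptimal plays in the phase is at most
$$H^n+\frac{8K}{\Delta^2}\,g(j^2)\le H^n+\frac b2\log j<j.$$
The phase has $2j-1$ steps. Hence $M^n_j=\star$, and $\star$ is still active in phase $j+1$.

From phase $j_0$ onwards, the set of scouts holding $\star$ therefore never shrinks, and all its members recommend $\star$. The set is nonempty, because $\star$ lies in a sticky set. Unless it is all of $[N]$, strong connectivity provides a non-member $n$ and a member $q$ with $P(n,q)\ge p$.

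Condition on the scouts' sequences. This fixes $j_0$ and leaves the gossip draws independent. The set then grows with conditional probability at least $p$ in each phase until it is full. Let $\tau\ge j_0$ be the first phase in which it is full. Then $\tau-j_0$ is stochastically dominated by a sum of $N-1$ geometric variables of mean $1/p$, so $\mathbb E[(\tau-j_0)^2]\le2N^2/p^2$.

We have $M^n_j=\star$ for all $n$ and all $j\ge\tau$. The lemma follows with $\Theta=\tau^2$. ∎

We can now bound the regret for every finite horizon.

**Proposition 3.8.** *There is an absolute constant $c$ such that, for every agent $n$ and every $\delta\in(0,\Delta/8]$,*
$$\mathbb E[\mathcal R^n_T]\le\sum_{k\ne\star}\frac{\Delta_k\,g(2\lambda^2u)}{\mathrm{KL}(\mu_k+\delta,\mu_\star-\delta)}+\sum_{k\in S^n_\circ\setminus\{\star\}}\frac{\Delta_k\,g(T/u)}{\mathrm{KL}(\tilde\mu_k+\delta,\tilde\mu_\star-\delta)}+cK\Big(\frac1{\delta^2}+\frac\Phi{\Delta^2}\Big).$$

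*Proof.* We treat the two learners separately.

*The scout.* It takes at most $T/B\le T/u$ steps. Apply Lemma 3.6 with the given $\delta$. The steps up to $\max\{\Theta,\kappa\}$ cost at most $\Theta+\kappa$. At later steps the active set is $S^n_\circ\cup\{\star\}$, and (3) applies with $\sigma=T/u$. This gives the second sum, with an expected remainder $\lesssim\Phi+K\delta^{-2}$.

*The worker.* Since $B\le2\lambda/\varepsilon$, we have $\min\{W,T\}\le2\lambda^2u$. If $W\ge T$, all arms are always active. Then (3) with $\sigma=T$ gives the first sum, with an expected remainder $\lesssim K\delta^{-2}$.

Assume now that $W<T$, so that $g(W)\le g(T)\le3\lambda$. Define $F$ by running the worker for $W$ steps on its sequences, even if the horizon ends sooner. If $F\ne\star$, at least half of those steps are suboptimal. By Lemma 3.6 with $\Delta/4$ in place of $\delta$, the expected number of suboptimal steps among them is $\lesssim K\lambda/\Delta^2$. Markov's inequality gives
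$$\mathbb P(F\ne\star)\lesssim\frac{K\lambda}{\Delta^2W}=\frac K{\Delta^2B}.\tag{4}$$

First consider the steps at which $\star$ is inactive. These require both $F\ne\star$ and $O\ne\star$, so there are at most $B\Theta\,\mathbf 1\{F\ne\star\}$ of them. The arm $F$ depends only on the worker's sequences and is therefore independent of $\Theta$. By (4) and Lemma 3.7, the expected cost of these steps is at most
$$B\,\mathbb E[\Theta]\,\mathbb P(F\ne\star)\lesssim K\Phi/\Delta^2.$$

Next consider the steps at which $\star$ is active, and apply Lemma 3.6 with the given $\delta$. The steps before $\kappa$ have expected cost $\lesssim\delta^{-2}$. An arm $k\notin\{\star,F\}$ is inactive after step $W+B\Theta$, and
$$g(W+B\Theta)\le g(W)+g(1+\Theta)\le g(W)+3\Theta.$$
By (3), the number of remaining steps at which an arm $k\ne\star$ is played is at most
$$G_k+\frac{g(W)+3\Theta+g(T)\,\mathbf 1\{F=k\}}{D_k}.$$

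Multiply by $\Delta_k$, sum over $k$ and take expectations. The terms in $g(W)$ are bounded by the first sum of the proposition. Since $\Delta_k/D_k\le2/\Delta$, the other terms total
$$\lesssim\frac K{\delta^2}+\frac{K\Phi}\Delta+\frac\lambda\Delta\,\mathbb P(F\ne\star).$$
By (4) and $B\ge\lambda$, the last term is $\lesssim K/\Delta^3\lesssim K\Phi/\Delta^2$. ∎

Taking $\delta=\Delta/8$ and using Pinsker's inequality gives the simpler form
$$\mathbb E[\mathcal R^n_T]\lesssim\sum_{k\ne\star}\frac{\log(\lambda/\varepsilon)}{\Delta_k}+\sum_{k\in S^n_\circ\setminus\{\star\}}\frac{\log T}{\Delta_k}+\frac{K\Phi}{\Delta^2}.$$

*Proof of Theorem 3.1.* Privacy is Lemma 3.5. In Proposition 3.8, take $\delta=\min\{\Delta/8,(\log T)^{-1/3}\}$. We have $|\tilde\mu_k-\mu_k|\le1/\lambda$, and $\mathrm{KL}$ is smooth and positive near $(\mu_k,\mu_\star)$. Both denominators therefore equal $\mathrm{KL}(\mu_k,\mu_\star)+O((\log T)^{-1/3})$, and both are at least $\Delta^2/8$. Uniformly over $1\le u\le T$,
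$$g(2\lambda^2u)=\log u+O(\log\lambda),\qquad g(T/u)=\log(T/u)+O(\log\lambda).$$
Substituting these estimates proves the theorem. ∎

We turn to the lower bounds. Fix a consistent sequence of policies, an arm $k\ne\star$ and a number $z\in(\mu_\star,1)$. Let $\mu'$ be $\mu$ with its $k$-th mean replaced by $z$. Write $\mathbb P$ and $\mathbb P'$ for the laws under $\mu$ and $\mu'$. Expectations are taken under $\mathbb P$.

Let $E^n_t=\{V^n_k(t)\ge t/2\}$. Under $\mu$ this event costs regret at least $t\Delta_k/2$. Under $\mu'$ its complement costs at least $t(z-\mu_\star)/2$. Consistency therefore provides $r_T=T^{o(1)}$ such that
$$\mathbb P(E^n_t)+\mathbb P'\big((E^n_t)^c\big)\le r_T/t\qquad\text{for all }n\text{ and all }t\le T.\tag{5}$$
We also use the Bretagnolle–Huber inequality [3]: for any two laws $\mathbb P_1,\mathbb P_2$ and any event $E$,
$$\mathbb P_1(E)+\mathbb P_2(E^c)\ge\tfrac12\exp\{-\mathrm{KL}(\mathbb P_1\Vert\mathbb P_2)\}.\tag{6}$$

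**Lemma 3.9.** *Let $h=h_T\in[T]$. Suppose that $w_q(y\mid x)\le e\cdot w_q(y\mid x')$ for every agent $q$, public seed and transcript, whenever $x$ and $x'$ agree after row $h$. Then, for every $n$,*
$$\mathrm{KL}(\mu_k,z)\,\mathbb E[V^n_k(h)]\ge\log h-o(\log T),\tag{7}$$
*and*
$$\mathrm{KL}(\mu_k,z)\sum_q\mathbb E[V^q_k(T)]\ge\log T+(N-1)\log h-o(\log T).\tag{8}$$

*Proof.* Fix $n$ and define a hybrid law $\mathbb Q$. The first $h$ rows of each agent $q\ne n$ are drawn according to $\mu$. All other rows, including every row of agent $n$, are drawn according to $\mu'$.

Condition on the public seed and on the seed and table of agent $n$. These have the same law under $\mathbb Q$ and $\mathbb P'$. As in (2), a transcript $y$ has conditional probability
$$\mathbf 1\{\text{agent }n\text{, run against }y\text{, emits }y^n\}\prod_{q\ne n}\bar w_q(y),$$
where $\bar w_q(y)$ is the average of $w_q(y\mid X^q)$ over the table $X^q$. The two laws of $X^q$ can be coupled to agree after row $h$. So each $\bar w_q(y)$ under $\mathbb Q$ is at most $e$ times its value under $\mathbb P'$.

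The arms of agent $n$ are determined by the transcript and the variables on which we conditioned. Consequently
$$\mathbb Q\big((E^n_t)^c\big)\le e^{N-1}\,\mathbb P'\big((E^n_t)^c\big).\tag{9}$$

Now consider the seeds together with the observed history of all agents up to a round $t\ge h$. By the chain rule, the relative entropy between their laws under $\mathbb P$ and $\mathbb Q$ is
$$\mathrm{KL}(\mu_k,z)\Big(\mathbb E[V^n_k(t)]+\sum_{q\ne n}\mathbb E[V^q_k(t)-V^q_k(h)]\Big).$$
By (5), (6) and (9), this is at least $\log t-\log(2e^{N-1}r_T)$. The case $t=h$ is (7). Adding the case $t=T$ to the inequalities (7) for the $N-1$ agents other than $n$ gives (8). ∎

*Proof of Theorem 3.2.* Take $h=\lfloor u\rfloor$. Then $\varepsilon h\le1$, so applying (1) one row at a time verifies the hypothesis of Lemma 3.9. Also $\log h\ge\log u-\log2$. The right-hand sides of (7) and (8) are $O(\log T)$. By letting $z\downarrow\mu_\star$ after $T\to\infty$, we may replace $\mathrm{KL}(\mu_k,z)$ by $\mathrm{KL}(\mu_k,\mu_\star)$ at a further cost of $o(\log T)$. Multiplying by $c_k$ and summing over $k\ne\star$ gives both claims. ∎

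*Proof of Corollary 3.3.* For the lower bound, repeat the last proof with $h=m_T$. For the upper bound, run Algorithm 1 with parameter $\varepsilon/m_T$. Applying (1) one row at a time gives the required privacy. Here $m_T\le u\le m_T/\varepsilon$, so Theorem 3.1 gives the stated regret. ∎

The final proof changes the law of arm $k$ in two stages, one paid for by privacy and one by likelihood. This idea is due to [1] in the single-agent case.

*Proof of Theorem 3.4.* Keep $k$ and $z$ as above. Fix an agent $n$ and a number $v\in[\mu_k,\mu_\star]$. Put $v_n=\mu_k$, and $v_q=v$ for $q\ne n$. Introduce independent coins $\xi^q_t\sim\mathrm{Bernoulli}(\mu_k/v_q)$, which go unused under $\mathbb P'$.

Define a law $\widetilde{\mathbb P}$ round by round. Once $I^q_t$ has been chosen, draw row $t$ of $X^q$ according to $\mu'$, with one exception: if $I^q_t=k$, draw its $k$-th entry from $\mathrm{Bernoulli}(v_q)$. Show the agent $\xi^q_tX^q_{t,k}$ if $I^q_t=k$, and $X^q_{t,I^q_t}$ otherwise. The agents' observed history then has the same law as under $\mathbb P$.

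Fix the public seed and a value $(x,\xi,y)$ of the tables, coins and transcript. Because the policy randomises only its messages, these data recursively determine all arms chosen under $\widetilde{\mathbb P}$. They also determine the table $\bar x^q$ obtained from $x^q$ by replacing each played entry with the value shown. Given the rows and coins, the private seeds produce $y$ exactly when each agent $q$, run on $\bar x^q$ against $y$, emits $y^q$. Writing $\beta_a$ for the $\mathrm{Bernoulli}(a)$ mass function, we obtain
$$\frac{\widetilde{\mathbb P}(x,\xi,y)}{\mathbb P'(x,\xi,y)}=\prod_q\Bigg(\frac{w_q(y\mid\bar x^q)}{w_q(y\mid x^q)}\prod_{t:I^q_t=k}\frac{\beta_{v_q}(x^q_{t,k})}{\beta_z(x^q_{t,k})}\Bigg).$$

The tables $\bar x^q$ and $x^q$ differ only in rows where $I^q_t=k$, $x^q_{t,k}=1$ and $\xi^q_t=0$. Each play of $k$ produces such a row with conditional probability $v_q-\mu_k$. Take logarithms, apply (1) and average under $\widetilde{\mathbb P}$. For the laws of the public seed and $(X,\xi,Y)$, this gives
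$$\mathrm{KL}(\widetilde{\mathbb P}\Vert\mathbb P')\le\mathrm{KL}(\mu_k,z)\,\mathbb E[V^n_k(T)]+\{\varepsilon(v-\mu_k)+\mathrm{KL}(v,z)\}\sum_{q\ne n}\mathbb E[V^q_k(T)].$$

The coins of agent $n$ all equal one. Its arms are therefore the same function of the public seed and $(X,Y)$ under both laws, so (6) applies to $E^n_T$. By (5), the left-hand side is at least $\log T-o(\log T)$.

Sum the resulting inequalities over $n$, let $T\to\infty$ and then $z\downarrow\mu_\star$, and minimise over $v$. We get
$$\liminf_{T\to\infty}\frac{\sum_q\mathbb E[V^q_k(T)]}{\log T}\ge\frac N{\mathrm{KL}(\mu_k,\mu_\star)+(N-1)\,d_\varepsilon(\mu_k,\mu_\star)}.$$
Multiplying by $\Delta_k$ and summing over $k$ proves the first inequality. The second follows from $d_\varepsilon(\mu_k,\mu_\star)\le\varepsilon\Delta_k$. ∎

## 4 Numerical illustration

We evaluate the limiting coefficient of $\log T$ in the total regret, for $N=20$ agents and two arms with means $0.9$ and $0.8$. The values come from the theorems and are not simulation results. Here $\mathrm{KL}(0.8,0.9)\approx0.0444$. For $\varepsilon\le\log(9/4)$,
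$$d_\varepsilon(0.8,0.9)=-0.8\,\varepsilon-\log(0.1+0.9e^{-\varepsilon}),$$
and for larger $\varepsilon$ it equals $\mathrm{KL}(0.8,0.9)$.

| | $\varepsilon=1$ | $\varepsilon=0.1$ | $\varepsilon=0.01$ | $\varepsilon=0.001$ |
|---|---|---|---|---|
| No communication | 45.0 | 45.0 | 45.0 | 45.0 |
| Only messages randomised (lower bound) | 2.25 | 8.86 | 31.6 | 43.2 |
| Algorithm 1 | 2.25 | 2.25 | 2.25 | 2.25 |
| Pooled data, no privacy | 2.25 | 2.25 | 2.25 | 2.25 |

As $\varepsilon$ decreases, policies that randomise only their messages lose almost all the benefit of collaboration. Algorithm 1 keeps all of it in the limit. Its lower-order terms have not been optimised and can dominate at moderate horizons.

## 5 Discussion

We have determined the first-order regret of collaborative Bernoulli bandits with differentially private messages, at every privacy level. Each agent must learn alone for about $1/\varepsilon$ rounds, and all later exploration can be shared without loss. The upper bound applies the elimination idea of Newton, Ganesh and Reeve twice. Among the scouts it divides the exploration. Within each agent it lets unshareable data cover the delay before private recommendations become reliable.

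The guarantee concerns an agent's messages, as is standard in silo-level privacy. It relies on arm assignments staying inside the agent. If the assignments are also published and must be private, the lower bounds of [1, 17] apply instead.

Several questions remain. Our algorithm uses the horizon to set its noise level, and a horizon-free version would be useful. We have not shown that the constant in Theorem 3.4 is attained within its class. It would also be interesting to know whether the logarithmic dependence on $1/\varepsilon$ holds with sharp constants for general reward distributions [4].
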